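# The worst-case log-volume error of QR with column pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the selection of $k$ columns of maximal volume from a real matrix whose singular values are at least one. Ipsen and Saibaba used submodularity to bound the relative error in the log-volume of Businger-Golub QR by $1/e\approx0.368$. We replace $1/e$ by an explicitly defined constant $\varepsilon_*=0.310\ldots$, and construct matrices whose relative error exceeds $\varepsilon_*-10^{-6}$. Hence the worst-case relative error equals $\varepsilon_*$ to within $10^{-6}$. The same holds for pivoted Cholesky. In contrast, the 50 percent bound for Gu-Eisenstat interchanges cannot be lowered.

## 1. Introduction

QR with column pivoting [2] is a standard method for selecting columns of large volume. For matrices with singular values at least one, it is also the greedy method for Bayesian D-optimal design and for maximizing Gaussian information gain.

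For these matrices, Ipsen and Saibaba [8, Theorem 4.1] show that the relative error in the log-volume is at most $(1-1/k)^k\le1/e$. They apply the greedy bound for submodular functions [11], which is sharp for that class of functions. This leaves open the worst case for the log-volume itself.

To find it, we follow the eigenvalues of a $k\times k$ matrix that measures what remains of the optimal columns after each step. This reduces the analysis to a scalar variational problem. Its value gives an error bound, and its solution shows how to build matrices that nearly attain the bound.

### 1.1. Contributions

1. We show that the relative error of Businger-Golub QR is at most a constant $\varepsilon_*\in(0.3101,0.3109)$, for all dimensions and condition numbers (Theorem 3.1). This improves [8, Theorem 4.1] for every $k\ge4$.
2. We show that the bound fails if $\varepsilon_*$ is lowered by $10^{-6}$ (Theorem 4.2).
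3. We extend the bound to scaled matrices and to pivoted Cholesky (Corollaries 3.2 and 3.3).
4. We show that Gu-Eisenstat interchanges [6] can stop at a relative error arbitrarily close to $1/2$ (Theorem 4.3). Thus the ranking of the two algorithms suggested by the upper bounds in [8] holds for their actual worst cases.

### 1.2. Overview

After introducing a potential and the constant $\varepsilon_*$ (Section 2), we prove the error bound (Section 3), construct worst-case matrices (Section 4), and list open questions (Section 5). An appendix contains the scalar estimates.

### 1.3. Notation

The columns of $X\in\mathbb R^{m\times n}$ indexed by $\mathcal S$ form $X_{\mathcal S}$, and $\operatorname{vol}(X_{\mathcal S})\equiv\det(X_{\mathcal S}^TX_{\mathcal S})^{1/2}$. Principal submatrices are written $A[\mathcal S]$, the Loewner order is $\preceq$, and $t_+\equiv\max\{t,0\}$.

Businger-Golub QR starts from $\mathcal S_0=\emptyset$. It obtains $\mathcal S_i$ by adding a column at maximal distance from $\operatorname{range}(X_{\mathcal S_{i-1}})$, that is, a column that maximizes the new volume. Ties are broken arbitrarily. The output is $X_k\equiv X_{\mathcal S_k}$, while $X_k^*\equiv X_{\mathcal O}$ denotes $k$ columns of maximal volume.

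Throughout we abbreviate
$$h\equiv1+g,\qquad \beta\equiv p-1,\qquad \nu\equiv1/\lambda-1,\qquad \psi(c)\equiv c-1-\log c .$$

## 2. A potential for the log-volume

After reviewing existing work (Section 2.1), we bound the change in a trace potential under rank-one updates (Section 2.2), and define the constant (Section 2.3).

### 2.1. Existing work

Businger-Golub QR satisfies $\operatorname{vol}(X_k)\ge\operatorname{vol}(X_k^*)/k!$ [3]. Better volume ratios hold for suitably rounded matrices [5] and under assumptions on the spectrum [9].

For the log-volume, the bound $1/e$ from [8] is extended to blocks of columns in [7, Theorem 3.6]. Bounds based on curvature [4] are applied to log-determinants in [12, 13]. They revert to $1/e$ as the curvature tends to one.

We use several known ideas. The splitting $X^TX=I+V^TV$ is standard, see [10]. The comparison of a greedy gain with the average gain of the optimal elements is from [11]. Trace potentials for rank-one updates appear in [1]. The use of Hadamard matrices to give all optimal columns the same residual norm is from [5, Section 2.3].

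### 2.2. Rank-one updates

**Definition 2.1.** Let $p>1$, $b>1$ and $0<\lambda\le1$. For $t\ge0$ and $g,x\ge b-1$ define
$$F(t)\equiv\int_0^t\min\Big\{\lambda,\frac1{1+u}\Big\}\,du,\qquad 
\omega(g)\equiv\sup_{y>0}\frac{F(hy)-F(y)-p\log(h/b)}{gy},$$
$$\Gamma(x)\equiv\psi(\lambda)-p\log b+\lambda x+\int_x^\infty\omega(g)\,dg .$$

The function $F$ is concave and continuously differentiable, and
$$\log(1+t)-\psi(\lambda)\le F(t)\le\lambda t.\tag{2.1}$$
Equality holds on the left for $t\ge\nu$, and on the right for $t\le\nu$.

**Lemma 2.2.** The function $\omega$ is non-negative and non-increasing, $\omega(b-1)=\lambda$, and $\omega(g)=0$ for $h\ge b^{p/\beta}$. Hence $\Gamma$ is finite and non-decreasing.

*Proof.* We have $0\le F(hy)-F(y)\le\min\{\lambda gy,\log h\}$, and the difference equals $\lambda gy+o(y)$ as $y\to0$. This gives the sign and the stated values of $\omega$.

For monotonicity, fix the denominator $z=gy$. The numerator is then $F(z+z/g)-F(z/g)-p\log(h/b)$. Since $F'(hy)\ge F'(y)/h$, its derivative in $g$ is
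$$\frac yg\big(F'(y)-F'(hy)\big)-\frac ph\le\frac{yF'(y)-p}{h}<0.\qquad\square$$

**Lemma 2.3.** Let $g\ge b-1$ and $M\succeq ww^T/g$. Then
$$\operatorname{tr}F(M+ww^T)-\operatorname{tr}F(M)\le p\log(h/b)+\omega(g)\|w\|^2 .$$

*Proof.* Put $y\equiv\|w\|^2/g$ and $M_t\equiv M+tww^T$. Then $F'(M_t)\preceq\lambda I$ and
$$F'(M_t)\preceq(I+M_t)^{-1}\preceq\big(I+(t+1/g)ww^T\big)^{-1}.$$
Therefore
$$\frac d{dt}\operatorname{tr}F(M_t)=w^TF'(M_t)w\le gy\,F'(y+tgy).$$
Integration over $[0,1]$ gives the bound $F(hy)-F(y)$. Now apply the definition of $\omega$. $\square$

### 2.3. The constant

Set $\xi\equiv\lambda e^{-\lambda}b^p$, so that $\psi(\lambda)-p\log b=-1-\log\xi$.

**Definition 2.4.** For $1.449\le p\le1.451$, $b\ge3$ and $0<\xi\le1$, let $\lambda\in(0,1)$ solve $\lambda e^{-\lambda}=\xi b^{-p}$, and put $G(p,b,\xi)\equiv\Gamma(b-1)$. Let $p_*$ be the smallest $p\in[1.4495,1.451]$ with
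$$\min_{0<\xi\le1}\ \max_{b\ge3}\ G(p,b,\xi)=0,$$
and define $\varepsilon_*\equiv1-1/p_*$.

**Lemma 2.5.**

- (a) Let $0<x\le1$, $p=1.449$, $b=1+x$ and $\lambda=1$. Then $\int_x^\infty\omega\le\beta\log b$.
- (b) Let $1\le x\le2$ and $p=1.449$. Then $\Gamma(x)<0$ for some $\lambda$ and some $b\le1+x$.
- (c) The number $p_*$ exists, so $0.3101<\varepsilon_*<0.3109$. If $x\ge2$, $p=p_*$ and $b=1+x$, then $\Gamma(x)\le0$ for some $\lambda$.

*Proof.* See Appendices A.1–A.3. $\square$

## 3. An error bound for column subset selection

We bound the error of Businger-Golub QR (Theorem 3.1), and then treat scaled matrices (Corollary 3.2) and submatrix selection (Corollary 3.3).

Theorem 3.1 below has the same assumptions as [8, Theorem 4.1].

**Theorem 3.1.** Let $X\in\mathbb R^{m\times n}$ have $\operatorname{rank}(X)=n$ and $\sigma_n(X)\ge1$, and let $0<k<n$. The output of Businger-Golub QR satisfies
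$$0\le\log\operatorname{vol}(X_k^*)-\log\operatorname{vol}(X_k)\le\varepsilon_*\log\operatorname{vol}(X_k^*).$$

*Proof.* We show that $\log\operatorname{vol}(X_k^*)\le p_*\log\operatorname{vol}(X_k)$. Scaling does not affect the pivots, so by continuity we may assume $\sigma_n(X)>1$. We may also assume $\mathcal O\ne\mathcal S_k$.

*Step 1: Gains.* Write $X^TX=I+V^TV$ with $V=[v_1\ \cdots\ v_n]$ nonsingular. The matrices $B_i\equiv I+V_{\mathcal S_i}V_{\mathcal S_i}^T$ satisfy $\det B_i=\operatorname{vol}(X_{\mathcal S_i})^2$.

Adding column $t$ at step $i$ multiplies this determinant by $1+v_t^TB_{i-1}^{-1}v_t$. We call $v_t^TB_{i-1}^{-1}v_t$ the *gain* of column $t$. Gains cannot increase from one step to the next. Let $t_i$ be the selected column and $g_i$ its gain. Then $g_1\ge\dots\ge g_k>0$ and $\operatorname{vol}(X_k)^2=\prod_ih_i$.

Define the $k\times k$ matrices $M_i\equiv V_{\mathcal O}^TB_i^{-1}V_{\mathcal O}$, so that $\operatorname{vol}(X_k^*)^2=\det(I+M_0)$. The Sherman-Morrison formula gives
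$$M_{i-1}=M_i+w_iw_i^T,\qquad w_i\equiv V_{\mathcal O}^TB_{i-1}^{-1}v_{t_i}/\sqrt{h_i}.$$
The Cauchy-Schwarz inequality implies $w_iw_i^T\preceq(g_i/h_i)M_{i-1}$. Equivalently, $M_i\succeq w_iw_i^T/g_i$.

*Step 2: The case $g_k\ge1$.* Put $T_i\equiv\operatorname{tr}(M_i)/k$ and $x\equiv T_k>0$. Diagonal elements of $M_{i-1}$ that belong to unselected columns are at most $g_i$, by the pivot rule. Those that belong to selected columns $t$ are less than one, because $B_{i-1}\succeq I+v_tv_t^T$. Hence
$$g_i\ge T_{i-1}\ge T_i\ge x.$$
For any parameters with $b\le1+x$, Lemmas 2.2 and 2.3 give
$$\operatorname{tr}F(M_{i-1})-\operatorname{tr}F(M_i)\le p\log(h_i/b)+k\int_{T_i}^{T_{i-1}}\omega .\tag{3.1}$$
From (2.1) follows $\log\det(I+M_0)\le k\psi(\lambda)+\operatorname{tr}F(M_0)$, and concavity gives $\operatorname{tr}F(M_k)\le kF(x)$. Summing (3.1) yields
$$\frac2k\big(\log\operatorname{vol}(X_k^*)-p\log\operatorname{vol}(X_k)\big)\le\psi(\lambda)-p\log b+F(x)+\int_x^\infty\omega\ \le\ \Gamma(x).\tag{3.2}$$

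*Step 3: The case $g_k<1$.* We prove (3.2) for some $0<x<1$, with $\lambda=1$ and $b=1+x$. Here $\operatorname{tr}F(M)=\log\det(I+M)$.

Let $x\le g_k$ be the mean diagonal element of $M_k[\mathcal O-\mathcal S_k]$. Modify each $M_i$ by replacing the rows and columns in $\mathcal O\cap\mathcal S_i$ with those of $xI$, and redefine $T_i$ accordingly. Then $M_0$ is unchanged, $T_k=x$, and $T_{i-1}\le g_i$.

If $t_i\notin\mathcal O$, the two relations between $M_{i-1}$, $M_i$ and $w_i$ persist once the elements of $w_i$ in $\mathcal O\cap\mathcal S_i$ are set to zero. So (3.1) holds.

If $t_i\in\mathcal O$, then $I+M_i[\mathcal O-\mathcal S_i]$ is the Schur complement of the diagonal element $h_i$ in $I+M_{i-1}[\mathcal O-\mathcal S_{i-1}]$. The left side of (3.1) therefore equals $\log(h_i/b)\ge0$. Moreover $T_i\le T_{i-1}$, since $x\le g_i$. So (3.1) holds again, and (3.2) follows as before.

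*Step 4: Choice of parameters.* If $x\le1$, take the parameters of Lemma 2.5(a). The middle expression in (3.2) is then $-\beta\log b+\int_x^\infty\omega\le0$. If $x>1$, Step 2 applies, and Lemma 2.5(b) or (c) supplies parameters with $\Gamma(x)\le0$. In all cases $p\le p_*$, and $\log\operatorname{vol}(X_k)\ge0$. $\square$

Since $(1-1/k)^k\ge81/256>0.316$ for $k\ge4$, Theorem 3.1 improves [8, Theorem 4.1] for all these $k$. For $k\le3$ the earlier bound is the smaller one.

As in [7, Theorem 3.6], it is enough to bound the singular values of small submatrices.

**Corollary 3.2.** Suppose every submatrix of $X$ with at most $2k$ columns has full column rank and singular values at least $\sigma>0$. Then
$$\log\operatorname{vol}(X_k^*)-\log\operatorname{vol}(X_k)\le\varepsilon_*\log\operatorname{vol}(X_k^*/\sigma).$$

*Proof.* If $\mathcal O\neq\mathcal S_k$, apply Theorem 3.1 to the columns of $X/\sigma$ in $\mathcal O\cup\mathcal S_k$. Otherwise the left side is zero. $\square$

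**Corollary 3.3.** Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite. Let $A_k$ be the $k\times k$ principal submatrix selected by pivoted Cholesky, and $A_k^*$ one of maximal determinant. Then
$$\log\det A_k^*-\log\det A_k\le\varepsilon_*\log\det\big(A_k^*/\lambda_{\min}(A)\big).$$

*Proof.* Write $A=X^TX$. Both algorithms greedily maximize $\det A[\mathcal S]=\operatorname{vol}(X_{\mathcal S})^2$, see [8, Theorem 6.1]. Apply Corollary 3.2. $\square$

## 4. Worst-case matrices

We construct matrices that nearly attain the bounds for Businger-Golub QR (Section 4.1) and for Gu-Eisenstat QR (Section 4.2).

The matrices have the form $X=\begin{bmatrix}I_{2k}\\V\end{bmatrix}$ with $V\in\mathbb R^{k\times2k}$. Thus $\sigma_{2k}(X)=1$, and gains are computed as in Step 1 above. For a power of two $N$, let $H_N$ be an orthogonal matrix with elements $\pm N^{-1/2}$.

### 4.1. Businger-Golub QR

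Lemma 4.1 below describes a continuous version of the worst case. At time $s$, a pivot of gain $g(s)$ reduces one eigenvalue of $M_i$ from $\mu(s)$ to $y(s)$. An eigenvalue that is still above $\nu$ is reduced a second time, at time $\theta(s)$.

**Lemma 4.1.** Let $p=p_*$. There are parameters $\lambda$ and $b=1+x>3.8$, times $0<s_0<s_1<1$, and positive continuous decreasing functions $g$, $y$ and $\mu\equiv hy$ on $[0,s_1]$ with the following properties. Here $g\equiv x$ and $\mu\equiv\nu$ on $[s_1,1]$.

- (a) $g'=-gy$ on $[0,s_1]$, $g(s_1)=x$, and $y(s_0)=\mu(s_1)=\nu$.
- (b) $\int_{s_0}^{s_1}y\,ds+(s_0+1-s_1)\nu=x$.
- (c) $\psi(\lambda)+\lambda x+\int_0^{s_1}\big(F(\mu)-F(y)\big)ds\ge p_*\int_0^1\log h\,ds-1.5\cdot10^{-6}$.
- (d) There is a continuously differentiable map $\theta:[0,s_0]\to(s_0,s_1]$ with $\theta'>1$, $\mu(\theta(s))=y(s)$, and
$$g(\theta(s))\big(1+g(s)/\theta'(s)\big)\le0.97\,g(s).$$

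*Proof.* See Appendix A.4. $\square$

**Theorem 4.2.** For every sufficiently large power of four $k$, there is $X\in\mathbb R^{3k\times2k}$ with $\sigma_{2k}(X)=1$ for which Businger-Golub QR, however it breaks ties, satisfies
$$\log\operatorname{vol}(X_k^*)-\log\operatorname{vol}(X_k)>(\varepsilon_*-10^{-6})\log\operatorname{vol}(X_k^*).$$

*Proof.* Let $k=N^2$ and fix a small $\delta>0$. All $o(1)$ terms are uniform as $N\to\infty$.

*Step 1: Construction.* Divide the steps $1,\dots,k$ into $N$ consecutive stages of length $N$.

Give each step $l\le ks_0$ the partner $l'\equiv\lfloor k\theta(l/k)\rfloor$. Partners are distinct because $\theta'>1$, and they lie in $(ks_0+N,ks_1]$ for large $N$. A partner $l'$ uses coordinate $l$ of $\mathbb R^k$. Every other step uses the coordinate with its own index. The steps of one stage thus use distinct coordinates.

Define weights $z_a\equiv\nu$ if $a$ is a partner, and $z_a\equiv\mu(a/k)$ otherwise. Let $P_j\in\mathbb R^{k\times N}$ consist of the coordinate vectors used in stage $j$. With $C_0\equiv I$, define
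$$\gamma_j\equiv g(j/N)+\delta(2-j/N),\qquad V_j\equiv\sqrt{\gamma_j}\,C_{j-1}^{1/2}P_jH_N,$$
$$C_j\equiv C_{j-1}+V_jV_j^T=C_{j-1}(I+\gamma_jP_jP_j^T).$$
The matrices $C_j$ are diagonal, and the $\gamma_j$ strictly decrease. Finally put
$$V_*\equiv\operatorname{diag}(z_a)^{1/2}H_k,\qquad V\equiv[V_1\ \cdots\ V_N\ V_*].$$

*Step 2: The columns of $V_*$.* Call $z_a/(C_j)_{aa}$ the content of coordinate $a$ after stage $j$. Once $V_1,\dots,V_j$ have been selected, the gain of every column of $V_*$ equals the mean content. Contents decrease as $\delta$ increases, so we bound them with $\delta=0$.

Step $l\le ks_1$ changes the content of its coordinate from $\mu(l/k)+o(1)$ to $y(l/k)+o(1)$. For partners this follows from $\mu\circ\theta=y$. After these steps, the coordinates used by steps $ks_0<l\le ks_1$ have contents $y(l/k)+o(1)$. All other coordinates are unused and have content $\nu$.

By Lemma 4.1(b), the mean of these contents tends to $x$. They are at most $\nu+o(1)$, so the mean of their values under $F$ tends to $\lambda x$.

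Now sum the changes backwards in time. Since $\mu-y=-g'$, the mean content before stage $i$ is at most $g(i/N)+o(1)$. For fixed $\delta>0$ and large $N$, this is less than $\gamma_i$. Summing the changes in $F$ instead, and using $z_a\ge\nu$ in (2.1), gives
$$\frac1k\sum_a\log(1+z_a)\longrightarrow\psi(\lambda)+\lambda x+\int_0^{s_1}\big(F(\mu)-F(y)\big)ds.\tag{4.1}$$

*Step 3: The columns of later stages.* Suppose $V_1,\dots,V_{i-1}$ have been selected, and let $j>i$. Every column of $V_j$ has gain $\gamma_j$ times the mean of $(C_{j-1})_{aa}/(C_{i-1})_{aa}$ over the coordinates $a$ of stage $j$.

If none of these coordinates is used in stages $i,\dots,j-1$, the gain is $\gamma_j<\gamma_i$.

Otherwise stage $j$ contains the partner of a step $l$ in stage $i$ or later. Put $s=l/k$, so that $\gamma_i\ge g(s)-o(1)$. Stage $j$ contains at most $N(1/\theta'(s)+o(1))$ partners, and they belong to steps within distance $N$ of $l$. The gain is therefore at most
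$$\big(g(\theta(s))+2\delta\big)\Big(1+\frac{g(s)+2\delta}{\theta'(s)}\Big)+o(1).$$
By Lemma 4.1(d), this is less than $\gamma_i$ for small $\delta$ and large $N$.

*Step 4: The error.* Since $V_i^TC_{i-1}^{-1}V_i=\gamma_iI$, the columns of $V_i$ have gain $\gamma_i$, and selecting one does not change the gains of the others. All other unselected columns have smaller gains, by Steps 2 and 3. By induction, the algorithm selects $V_1,\dots,V_N$. Hence
$$\frac2k\log\operatorname{vol}(X_k)=\int_0^1\log h\,ds+O(\delta)+o(1),$$
where the integral is at least $\log3.8$.

The left side of (4.1) is a lower bound for $\frac2k\log\operatorname{vol}(X_k^*)$. For small $\delta$ and large $N$, Lemma 4.1(c) gives
$$\frac{\log\operatorname{vol}(X_k^*)}{\log\operatorname{vol}(X_k)}>p_*-2\cdot10^{-6}.$$
The claim follows from $p_*(p_*-2\cdot10^{-6})>2$. $\square$

The matrices $A=X^TX$ show that Corollary 3.3 is equally sharp.

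### 4.2. Gu-Eisenstat QR

With relaxation factor one, the interchange algorithm swaps single columns until no swap increases the volume. Its relative error is below $1/2$ from any initial columns [8, Theorem 5.1].

**Theorem 4.3.** For every power of two $k\ge2$, there are a matrix $X$ with $\sigma_{2k}(X)=1$ and initial columns for which the interchange algorithm stops with relative error at least $1-\log(1+\sqrt k)/\log k$.

*Proof.* Take $V=[k^{1/4}I_k\ \ \sqrt{k-1}\,H_k]$ and start with the first $k$ columns. If one of them is removed, its gain is $\sqrt k$. Each of the last $k$ columns then has gain
$$\frac{k-1}k\Big(1+\frac{k-1}{1+\sqrt k}\Big)=\frac{k-1}k\sqrt k<\sqrt k .$$
So no swap occurs. The two blocks have squared volumes $(1+\sqrt k)^k$ and $k^k$. $\square$

This lower bound exceeds $\varepsilon_*$ already at $k=8$, and tends to $1/2$.

## 5. Possible directions for future work

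We have shown that the worst-case relative error of Businger-Golub QR lies in $(\varepsilon_*-10^{-6},\varepsilon_*]$. We do not claim that it equals $\varepsilon_*$. The gap comes from a short initial piece of the extremal trajectory, which Lemma 4.1 discards. The exact worst case for fixed $k$ also remains open.

## Appendix A. Proofs of the scalar lemmas

We prove the three parts of Lemma 2.5 (Sections A.1–A.3), followed by Lemma 4.1 (Section A.4). The numerical steps are finitely many evaluations of elementary functions and geometrically convergent series.

### A.1. Proof of Lemma 2.5(a)

Put $a\equiv p\log(h/b)$ and $\ell\equiv\log\frac{1+hy}{1+y}\in(0,\log h)$. Then
$$\frac1{gy}=\frac1{e^\ell-1}-\frac1{h-1}=\int_\ell^{\log h}\frac{dt}{4\sinh^2(t/2)}\le\frac1\ell-\frac1{\log h}.$$
We use the inequality
$$(1-u)_+(1-v)_+\le(1-\sqrt{uv})_+^2,\qquad u,v\ge0.\tag{A.1}$$
With $u=a/\ell$ and $v=\ell/\log h$, it gives $\omega(g)\le(1-\sqrt{a/\log h})_+^2$.

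Substitute $h=b^t$ and use $b\le2$. Then substitute $v=\sqrt{p(1-1/t)}$ and integrate by parts:
$$\frac1{\log b}\int_x^\infty\omega\le\int_1^{p/\beta}\Big(1-\sqrt{p(1-1/t)}\Big)^22^t\,dt=\frac2{\log2}\int_0^1(1-v)\big(2^{1/(1-v^2/p)}-2\big)dv .$$
The last factor is convex in $v$. Replacing it by its piecewise linear interpolant at $v=0,0.1,\dots,1$ bounds the right side by $0.441<\beta$. $\square$

### A.2. Proof of Lemma 2.5(b)

We first compare $\Gamma$ with a function that has a series expansion. Let $\lambda<1$. For $h\ge b$, let $c(h)\in(0,\lambda]$ solve $ce^{-c}=\xi h^{-p}$. Equivalently, $\psi(c)=\psi(\lambda)+p\log(h/b)$. Define
$$\Gamma_0(x)\equiv\lambda x-1-\log\xi+\int_x^\infty\big(hc(h)-\lambda\big)_+\frac{dg}g .$$
The function $hc(h)=\xi h^{-\beta}e^{c(h)}$ decreases. Let $h_0c(h_0)=\lambda$. Lagrange's series $c=\sum_{j\ge1}\frac{j^{j-1}}{j!}(\xi h^{-p})^j$ gives, for $1+x\le h_0$,
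$$\Gamma_0(x)=\lambda\Big(x+\log\frac x{h_0-1}\Big)-1-\log\xi+Q(1+x)-Q(h_0),\tag{A.2}$$
where
$$Q(h)\equiv\sum_{j\ge1}\sum_{i\ge0}\frac{j^{j-1}}{j!}\,\frac{\xi^jh^{1-jp-i}}{jp+i-1}.$$

**Lemma A.1.** For $x\ge b-1$,
$$0\le\Gamma(x)-\Gamma_0(x)\le R\equiv\frac{\lambda^3}{6\beta(1-\lambda)}.$$

*Proof.* We compare the level sets of $g\omega(g)$ and $hc-\lambda$. Both functions are non-increasing, because $hyF'(hy)<p$, and both equal $\lambda(b-1)$ at $g=b-1$. For $0<\varphi<\lambda(b-1)$ put
$$\Phi(g)\equiv\sup_{y>0}\big[F(hy)-F(y)-\varphi y\big]-p\log(h/b),$$
$$\Phi_0(g)\equiv\sup_{y>0}\big[\log(1+hy)-\psi(\lambda)-(\lambda+\varphi)y\big]-p\log(h/b)=\psi\Big(\frac{\lambda+\varphi}h\Big)-\psi(c).$$
Then $\Phi>0$ exactly when $g\omega>\varphi$, and $\Phi_0>0$ exactly when $hc-\lambda>\varphi$. From (2.1) follows $\Phi\ge\Phi_0$. Hence $g\omega\ge(hc-\lambda)_+$, which proves the lower bound. It also reduces the upper bound to the case $x=b-1$.

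The bracket in $\Phi$ increases for $y\le\nu/h$, and agrees with the bracket in $\Phi_0$ for $\nu/h\le y\le\nu$. For $y>\nu$, put $r\equiv g/(1+hy)<1/y$ and $\eta\equiv\varphi/\lambda$. The bracket in $\Phi$ minus the supremum in $\Phi_0$ equals
$$\frac gh\lambda\Big(1-\frac\eta r\Big)-\log\frac{1+r}{1+\eta}\ \le\ \frac gh\Big(1-\frac\eta r\Big)\Big(\lambda-\frac1{1+y}\Big)\ \le\ \frac gh\lambda(1-\eta y)_+\Big(1-\frac\nu y\Big).$$
The first inequality uses $\log u\ge1-1/u$. By (A.1),
$$\Phi-\Phi_0\le\frac gh\lambda(1-\sqrt{\eta\nu})_+^2.$$

Let $g_1$ be the zero of $\Phi_0$. The function $\Phi+\beta\log h$ is non-increasing, and $\log(h/h_1)\ge(g_1/h_1)\log(g/g_1)$ for $g\ge g_1$. Hence $\Phi(g)>0$ implies
$$\log(g/g_1)\le\frac\lambda\beta\big(1-\sqrt{\varphi\nu/\lambda}\big)_+^2 .$$
This bounds the difference of the two level sets in the measure $dg/g$. Integration over $\varphi$ gives $\lambda^2/(6\beta\nu)=R$. $\square$

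For $p=1.449$, formula (A.2) gives the following rounded values.

| $b$ | $x$ | $\lambda$ | $h_0$ | $Q(1+x)$ | $Q(h_0)$ | $\Gamma_0(x)$ | $R$ |
|---|---|---|---|---|---|---|---|
| 2 | 1.25 | 0.40 | 4.653 | 1.463 | 0.899 | −0.053 | 0.040 |
| 2.25 | 1.5 | 0.34 | 7.141 | 1.447 | 0.765 | −0.044 | 0.022 |
| 2.5 | 1.75 | 0.29 | 10.71 | 1.411 | 0.652 | −0.031 | 0.013 |
| 2.75 | 2 | 0.25 | 15.54 | 1.368 | 0.561 | −0.019 | 0.008 |

In each row $\Gamma(x)<0$, so $\Gamma<0$ on $[b-1,x]$ by Lemma 2.2. These intervals cover $[1,2]$. $\square$

### A.3. Proof of Lemma 2.5(c)

Let the parameters range as in Definition 2.4. Put $x=b-1$ and $\alpha(t)\equiv t^2/(1+t)^2$.

*Step 1: The maximizer in $\omega$.* We have $F(t)-tF'(t)=\int_\nu^{\max\{t,\nu\}}\alpha(u)\,du/u$. So the quotient defining $\omega$ is stationary at $y\ge\nu/h$ exactly when
$$\int_{\max\{y,\nu\}}^{hy}\alpha(t)\frac{dt}t=p\log\frac hb.\tag{A.3}$$
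The left side strictly increases from $0$ to $\log h$ as $y$ increases from $\nu/h$. Thus, for $b<h<b^{p/\beta}$, the quotient has a unique maximizer $y(g)$. Since $\alpha<p$, this maximizer increases continuously with $g$, from $\nu/b$ to $\infty$. Set $y=\infty$ for larger $h$. At the maximizer,
$$g\,\omega(g)=\frac h{1+hy}-F'(y).\tag{A.4}$$

*Step 2: Derivatives of $G$.* Regard $\lambda$ and $\xi$ as the independent variables. Near the maximizer, the numerator of $\omega$ equals $\log(1+hy)-F(y)-p\log h+1+\log\xi$. Moreover $\partial F(y)/\partial\lambda=\min\{y,\nu\}$.

The change in $x$ contributes nothing, because $\omega(x)=\lambda$. By the envelope theorem, $G$ has the continuous derivatives
$$\frac{\partial G}{\partial\log\xi}=\tau-1,\quad \tau\equiv\int_x^\infty\frac{dg}{gy};\qquad
\frac{\partial G}{\partial\lambda}=D\equiv x-\int_x^\infty\min\{y,\nu\}\frac{dg}{gy}.$$
For fixed $\xi$ we have $d\lambda/d\log b=-p/\nu$ and $d\log\nu/d\log b=p/\alpha(\nu)$. In particular, $G$ increases with $b$ where $D<0$, and decreases where $D>0$.

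*Step 3: Estimates for $D$.* Let $g(y)$ be the inverse of $y(g)$. Writing $\min\{1,\nu/y\}$ as the length of $\{v\in(0,1):y<\nu/v\}$ gives
$$D=x+\log x-\int_0^1\log g(\nu/v)\,dv.\tag{A.5}$$
For $y\ge\nu$, equation (A.3) reads
$$\beta\log h=p\log b-E(y)+E(hy),\qquad E(y)\equiv\log(1+1/y)+\frac1{1+y}\le\frac2y .$$
Here $E$ decreases, $E(\nu)=\lambda-\log(1-\lambda)$, and $\int_0^1E(\nu/v)\,dv=-\log(1-\lambda)$. Define
$$L\equiv\log b+\frac{\log b+\log(1-\lambda)}\beta,\qquad h_-\equiv e^{L-\lambda/\beta}.$$
Then $h\ge h_-$ whenever $y\ge\nu$, and (A.5) implies
$$-\frac1{\beta\nu h_-}\le D-(x+\log x-L)\le-\log(1-1/h_-).\tag{A.6}$$
Implicit differentiation of (A.3) also gives, for $y\ge\nu$,
$$0<\frac{\partial\log h}{\partial\log b}\le\frac p\beta,\qquad 0<\frac{\partial\log h}{\partial\log y}\le\frac{1-\alpha(y)}\beta\le\frac2{\beta y}.\tag{A.7}$$

*Step 4: The maximum over $b$.* The upper bound for $D$ from (A.6) can only grow if we replace $\beta$ by $0.451$ and $\lambda$ by the root $\bar\lambda<1$ of $\bar\lambda e^{-\bar\lambda}=b^{-1.449}$.

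The resulting bound is convex for $b\ge3$. Indeed, $\bar\lambda$ is convex by Lagrange's series, so $\log h_-$ is concave. Also $\log(b-1)-\frac{1.451}{0.451}\log b$ is convex.

At $b=3$ we have $\bar\lambda\approx0.2654$, and the bound is below $-0.04$. At $b=3.8$ we have $\bar\lambda\approx0.17155$, and the bound is below $-0.01$. Hence $D<0$ on $[3,3.8]$.

For $b\ge3.8$, the same replacement gives
$$\nu>4.82,\qquad h_->33.\tag{A.8}$$
Since $\frac{33}{32}\frac p\beta<3.33$, it follows from (A.5) and (A.7) that
$$\frac{dD}{d\log b}\ge\frac{b^2}{b-1}-3.33\Big(1+\frac1{\nu\alpha(\nu)}\Big)>0.8 .\tag{A.9}$$
Moreover $D\ge x+\log x-(p/\beta)\log b$, which is positive at $b=5$. Thus $G$ has a unique maximizer $b\in(3.8,5)$, and there $D=0$.

Because $G\ge-1-\log\xi$, the minimum over $\xi$ can also be restricted to a compact interval. The min-max is therefore attained, and it is continuous in $p$.

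*Step 5: A sign change.* Let $p=1.4495$ and $b=4$. Restrict the integral in $\Gamma_0(3)$ to $[3,3e^3]$ and omit the positive part. The terms in $\lambda$ cancel, so for every $\xi$,
$$G\ge-1-\log\xi+Q(4)-Q(1+3e^3)\ge-1-\log\xi+0.9504\xi+0.0452\xi^2+0.0053\xi^3+0.0009\xi^4 .$$
The last function is convex. Its minimum, near $\xi=0.95$, exceeds $0.0002$. So the min-max is positive.

Now let $p=1.451$, $\xi=0.95$ and $b=4$. Then
$$\lambda\approx0.14726,\quad h_0\approx62.73,\quad Q(4)\approx1.2770,\quad Q(h_0)\approx0.3276,\quad L\approx4.1069.$$
This gives $\Gamma_0(3)<-0.0028$ and $R<0.0014$, while (A.6) gives $|D|<0.025$. By (A.9) and $p/\nu<0.31$, moving from $b=4$ to the maximizer raises $G$ by at most $0.31\cdot0.025^2/0.8<0.0003$. So the min-max is negative.

Hence $p_*$ exists. The minimizing $\xi$ gives $G(p_*,b,\xi)\le0$ for all $b\ge3$. $\square$

### A.4. Proof of Lemma 4.1

Take $p=p_*$, and let $(b,\xi)$ attain the min-max. Then $G=D=0$ and $3.8<b<5$. From $G\ge-1-\log\xi$ follows $\xi\ge1/e$. Since $\lambda\ge\xi b^{-p}$, we have $\nu<28$.

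*Step 1: The total time is one.* By (A.4), $gy\,\omega<1-\lambda\min\{y,\nu\}$. Integrate against $dg/(gy)$ and use $D=0$. This gives
$$0=G<\tau-1-\log\xi.$$
The maximizer in $b$ is unique, so $\max_bG$ has derivative $\tau-1$ with respect to $\log\xi$. If $\xi=1$, this derivative is positive, which contradicts minimality. Hence $\xi<1$ and $\tau=1$.

*Step 2: Properties (a)–(c).* Solve $g'=-g\,y(g)$, starting from the point where $y=100$. Let $s_0$ be the time at which $y=\nu$, and $s_1$ the time at which $g=x$. Then $s_1<\tau=1$, and (a) holds.

The omitted range $y>100$ has measure $1-s_1$ with respect to $dg/(gy)$. So $D=0$ is exactly (b).

Along the solution, $F(\mu)-F(y)=p_*\log(h/b)+gy\,\omega$. Since $G=0$, the left side of (c) equals
$$p_*\int_0^1\log h\,ds-\int_{\{y>100\}}\omega\,dg.$$
For $y\ge\nu$, equation (A.4) gives $\omega=1/((1+hy)(1+y))\le1/(hy^2)$. By (A.7), the last integral is at most
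$$\int_{100}^\infty\frac{2\,dy}{\beta y^4}<1.5\cdot10^{-6}.$$

*Step 3: Property (d).* For $w\in[\nu,100]$, let $g_e$ be the gain at the time when $y=w$. By (A.8), $h_e>33$.

Where $y\le\nu$, equation (A.3) says that $1/(1+\mu)=c(h)$. Thus $\mu=w$ at a gain $g_l$ with
$$h_l\le\bar h(w)\equiv\big((1+w)e^{1/(1+w)}\big)^{1/1.449}<24.4 .$$
Since $h_l<33$, this occurs at a time in $(s_0,s_1]$. Let $\theta$ map the first time to the second.

Both times are decreasing, continuously differentiable functions of $w$ with nonzero derivatives. By (A.7) and (A.3), these derivatives have absolute values
$$\text{at most }\ \frac{33}{32}\,\frac{1-\alpha(w)}{\beta w^2},\qquad\text{and exactly }\ \frac{h_l^2\,\alpha(w)}{p\,g_lw^2},$$
respectively. Their quotient is $1/\theta'$, so
$$\frac{g_l}{\theta'}+\frac{g_l}{g_e}\le3.33\Big(1-\frac1{\bar h(w)}\Big)^2\,\frac{2w+1}{w^2}+\frac{\bar h(w)-1}{32}.$$
The function $\bar h$ increases, and $(2w+1)/w^2$ decreases. Evaluating each at the appropriate endpoint gives the following bounds.

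| $w$ | $[4.82,5.5]$ | $[5.5,8]$ | $[8,20]$ | $[20,50]$ | $[50,100]$ |
|---|---|---|---|---|---|
| bound on $\bar h$ | 4.05 | 4.92 | 8.45 | 15.3 | 24.4 |
| bound on right side | 0.97 | 0.97 | 0.93 | 0.75 | 0.86 |

This is the inequality in (d). It also implies $\theta'>g_l>1$. $\square$
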